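# Testing correlation of sparse unlabeled random graphs just above Otter's threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deciding whether two unlabeled Erdős–Rényi graphs of constant average degree $\lambda$ are independent or are subsampled, with probability $s$, from a common parent. Let $\alpha\approx0.338$ be Otter's constant. For $\lambda<\alpha^{-1/2}$, strong detection is known to be possible if $s^2$ is a constant larger than $\alpha$, and impossible if it is a smaller constant. For every fixed such $\lambda$, we show that impossibility persists at and beyond $\alpha$, and we determine how far. The threshold is
$$s^2=\alpha\Big(1+(\gamma_*(\lambda)+o(1))\frac{\log\log n}{\log n}\Big),$$
where $\gamma_*(\lambda)\in(0,\infty)$ is determined by the tail of the likelihood ratio of two correlated Galton–Watson trees.

The proof rests on a law of large numbers for this likelihood ratio along the subtree on which two posterior matchings agree. The lower bound is a conditional second moment argument that conditions on neighborhoods in both observed graphs. The matching upper bound uses a truncated sum of local likelihood ratios.

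## 1 Introduction

When the node labels of two networks are hidden, any evidence that they are related must come from their shapes. We consider the standard model for this question [PG11, BCL+19, WXY23].

**Problem 1.** Under $\mathcal H_0$, the graphs $A$ and $B$ are independent $\mathcal G(n,ps)$. Under $\mathcal H_1$, each keeps the edges of a common parent $\mathcal G(n,p)$ independently with probability $s$, and $B$ is then relabeled by a uniform permutation $\pi$. Given $(A,B)$, test $\mathcal H_0$ against $\mathcal H_1$.

Let $\mathcal Q$ and $\mathcal P$ be the laws of $(A,B)$ under $\mathcal H_0$ and $\mathcal H_1$. *Strong detection* means that both error probabilities vanish. It is possible exactly when $\mathrm{TV}(\mathcal P,\mathcal Q)\to1$.

For sparse graphs, Wu, Xu and Yu [WXY23] proved that strong detection is impossible if $nps^2\le1-\omega(n^{-1/3})$ and $s^2\le0.01$. At constant degree, with $nps^2$ bounded below $1$ by a constant gap, Feng [Fen25] replaced $0.01$ by any constant smaller than $\alpha$. Counting trees succeeds at any constant larger than $\alpha$ [MWXY24]. This suggests that the lower bound cannot be pushed past $\alpha$. We show that it can, and find the sharp second-order term.

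### 1.1 Main results

Throughout, the average degree $\lambda=nps$ is a constant in $(0,\alpha^{-1/2})$, and $s_0=\sqrt\alpha$. Thus $\lambda s_0<1$.

Let $\mathsf T(x)$ count unlabeled rooted trees by vertices. It satisfies
$$\mathsf T=\zeta e^{\mathsf T},\qquad \zeta(x)=x\exp\Big(\sum_{i\ge2}\mathsf T(x^i)/i\Big).$$
Its radius of convergence is $\alpha$, with $\mathsf T(\alpha)=1$ and $\zeta(\alpha)=1/e$, and $\zeta$ is analytic at $\alpha$ [Ott48]. Put $\beta=\alpha\zeta'(\alpha)/\zeta(\alpha)\approx1.216$.

Write $\mathrm{PGW}(\lambda)$ for the Poisson Galton–Watson law. Under $P_0$, the rooted trees $t,t'$ are independent $\mathrm{PGW}(\lambda)$. Under $P_1^s$, both start from one $\mathrm{PGW}(\lambda s)$ tree. Then, independently in $t$ and $t'$, each vertex of that tree receives $\mathrm{Poi}(\lambda(1-s))$ further children, which carry independent $\mathrm{PGW}(\lambda)$ trees. Let $P_1=P_1^{s_0}$, and let $\Lambda=dP_1/dP_0$ be the likelihood ratio of the unlabeled pair.

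**Theorem 1 (Trees).** *For each $\lambda\in(0,\alpha^{-1/2})$ there is a finite constant $D=D(\lambda)\ge\lambda s_0-1-\log(\lambda s_0)>0$ such that*
$$\mathbb E_{P_1}\big[\Lambda\mathbf 1_{\{\Lambda>x\}}\big]\sim\frac1\alpha\sqrt{\frac{2D}{\pi\log x}}\qquad(x\to\infty).$$

Equation (5) below expresses $D$ as an expectation.

**Theorem 2 (Erdős–Rényi graphs).** *Fix $\lambda=nps\in(0,\alpha^{-1/2})$ and $\epsilon>0$, and let $\gamma_*=3D(\lambda)/(2\beta)$. If*
$$s^2\ge\alpha\Big(1+(\gamma_*+\epsilon)\frac{\log\log n}{\log n}\Big),$$
*then $\mathrm{TV}(\mathcal P,\mathcal Q)=1-o(1)$. Conversely, if*
$$s^2\le\alpha\Big(1+(\gamma_*-\epsilon)\frac{\log\log n}{\log n}\Big),$$
*then $\mathrm{TV}(\mathcal P,\mathcal Q)\le1-\Omega(1)$.*

In particular, the asymptotic optimal error jumps at Otter's constant: it is bounded away from zero uniformly over $s^2\le\alpha$, and it vanishes for each fixed $s^2>\alpha$. The first-order threshold does not depend on the degree, but the correction does, since $D(\lambda)\to\infty$ as $\lambda\to0$.

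The conclusion $1-\Omega(1)$ cannot be replaced by $o(1)$, because comparing edge counts beats random guessing [WXY23, Remark 1]. For $\lambda>\alpha^{-1/2}$ the threshold lies strictly below $\alpha$ [DD23]. So Theorem 2 covers every constant degree at which $\alpha$ is the threshold, except the endpoint.

### 1.2 Test statistic and proof techniques

We begin with two reductions. Let $q=ps=\lambda/n$. Resampling each entry of $B$ with a given probability preserves $\mathcal Q$ and lowers $s$ at fixed $q$. Hence the total variation is monotone in $s$, and we may assume that, for a constant $\gamma>0$,
$$s^2=\alpha(1+\delta),\qquad\delta=\gamma\frac{\log\log n}{\log n},\qquad\text{so that}\quad e\zeta(s^2)=e^{(\beta+o(1))\delta}.\tag{1}$$

Next, let $\hat s=(s-q)/(1-2q+qs)$, which satisfies $s-O(1/n)\le\hat s\le s$. Draw a *common graph* $K\sim\mathcal G(n,q\hat s)$. Obtain $A$ and $B$ by adding to $K$ two independent Erdős–Rényi graphs, of the density that makes each union $\mathcal G(n,q)$. A pair is absent from both with probability $(1-q)^2/(1-q\hat s)=1-2q+qs$. So $(A,B)$ has the law of $\mathcal H_1$ given $\pi=\mathrm{id}$. We call $(A,B,K)$ the *aligned triple*. Given $A$, the graph $K$ is an $\hat s$-percolation of $A$.

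The following heuristic explains Theorem 2. The second moment of the likelihood ratio is a sum over pairs of matchings. Trees of size $j$ on which the two matchings agree contribute about $j^{-5/2}e^{\beta\delta j}$ to its logarithm, and this series diverges for every $\delta>0$. However, the $j$th term comes from neighborhoods with $\Lambda\approx e^{Dj}$, which have probability about $e^{-Dj}$. They occur among $n$ vertices only if $j\le j_*=(\log n)/D$. The series cut at $j_*$ diverges when $e^{\beta\delta j_*}$ exceeds roughly $j_*^{3/2}$, which gives $\gamma_*$.

Our test sums local likelihood ratios over all pairs of vertices, discarding values that are too large. For the lower bound we cut each large agreement tree into pieces of bounded size. We then use automorphisms of the common graph to show that the pieces behave like neighborhoods of random vertices. In both directions, losing a power of $\log n$ would change the constant.

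### 1.3 Connection to the literature

**Detection in graphs.** The decomposition into edge orbits, and the bound on incomplete orbits, come from [WXY23]. Ding and Du [DD23] refined the conditioning through densest subgraphs. The closest result to ours is [Fen25]. From it we take the idea of conditioning on a forest and summing over permutations to obtain unlabeled forests. These three lower bounds condition on the intersection graph alone. Otter's constant also appears as a low-degree computational threshold [DDL25].

**Detection in trees.** Ganassali, Massoulié and Lelarge [GML24] studied the tree model and its likelihood ratio. Ganassali, Massoulié and Semerjian [GMS24] identified its second moment with the generating function of rooted trees. We rederive that identity in a form that also applies slightly above $\alpha$.

**Tools.** Our decomposition into a Galton–Watson tree with small decorations parallels that of random Pólya trees in [PS18]. Summing a toll over fringe subtrees is classical [Ald91, Jan16]. Centered sums of pairwise likelihood ratios arise in the broken sample problem [BH05]. The cumulant identity in Section 3 is due to Good [Goo75].

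### 1.4 Notation and paper organization

For a graph $F$, let $|F|$ be its number of vertices and $\mathrm{aut}(F)$ its number of automorphisms, which fix the root if there is one. Let $(n)_v=n!/(n-v)!$. The *ball* of radius $r$ at $x$ consists of $x$ and the edges with an endpoint at distance less than $r$ from $x$. Positive constants $c,C$ may depend on all fixed parameters.

We use standard facts about $\mathrm{PGW}(1)$: its size exceeds $k$ with probability $\sim\sqrt{2/(\pi k)}$, and its height exceeds $h$ with probability $O(1/h)$.

Section 2 proves Theorem 1. Sections 3 and 4 prove the two parts of Theorem 2. Two proofs about trees are deferred to Appendix A.

## 2 Likelihood Ratio of Correlated Trees

### 2.1 Matchings and the agreement tree

Assume $\lambda s<1$. For a finite unlabeled rooted tree $\tau$, let
$$g_s(\tau)=e^{-\lambda s|\tau|}(\lambda s)^{|\tau|-1}/\mathrm{aut}(\tau)$$
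be its $\mathrm{PGW}(\lambda s)$ probability. Let $S_s(\tau|t)$ be the probability that the root cluster of $s$-percolation on $t$ is isomorphic to $\tau$.

A *matching* $\kappa$ of $(t,t')$ is a rooted isomorphism between finite subtrees containing the roots. Let $|\kappa|$ be the size of its domain, and let $\partial\kappa$ count the edges leaving its domain and its range. Set
$$w_s(\kappa)=e^{\lambda s|\kappa|}(s/\lambda)^{|\kappa|-1}(1-s)^{\partial\kappa}.$$

Under $P_1^s$, the shared tree is the root cluster of an $s$-percolation on each of $t,t'$, and the two trees are conditionally independent given it. By Bayes' rule, the pair together with its true matching has law $w_s(\kappa)\,dP_0$. In particular,
$$\frac{dP_1^s}{dP_0}=\sum_\tau\frac{S_s(\tau|t)S_s(\tau|t')}{g_s(\tau)}=\sum_\kappa w_s(\kappa).\tag{2}$$

Define a measure on quadruples $(t,t',\kappa,\tilde\kappa)$ by
$$d\mu_s=w_s(\kappa)w_s(\tilde\kappa)\,dP_0.$$
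The *agreement tree* $F$ consists of the vertices at which $\kappa$ and $\tilde\kappa$ are both defined and equal. Deleting the edges of $F$ and $\kappa(F)$ leaves one quadruple at each vertex of $F$, called its *decoration*. The *size* $X$ of a decoration is its value of $|\kappa|+|\tilde\kappa|+\partial\kappa+\partial\tilde\kappa$.

**Lemma 1.** *Let $s$ be sufficiently close to $s_0$.*

*(a) Under $\mu_s$, a rooted tree $F$ has mass $s^{-2}\zeta(s^2)^{|F|}/\mathrm{aut}(F)$. Given $F$, the decorations are i.i.d., with a law that does not depend on $F$.*

*(b) At $s=s_0$, the size $X$ has a finite exponential moment.*

*(c) If $j(s-s_0)^2\to0$, then $\mu_s$ and $\mu_{s_0}$, conditioned on $|F|=j$, are at total variation distance $o(1)$.*

The proof is in Appendix A.1. By Cayley's formula,
$$\mu_s(|F|=j)\asymp j^{-3/2}\big(e\zeta(s^2)\big)^j.\tag{3}$$
Moreover, $P_2:=\alpha\mu_{s_0}$ is a probability measure under which $F\sim\mathrm{PGW}(1)$. Its marginal on $(t,t')$ is
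$$\alpha\Lambda^2\,dP_0=\alpha\Lambda\,dP_1.\tag{4}$$

### 2.2 A law of large numbers

For a function $\phi$ of the quadruple and $v\in F$, let $\phi_v$ be its value on the quadruple formed by the subtrees at $v$ and $\kappa(v)$. Let $\xi$ be the number of children of the root in $F$, and let $X$ now refer to the root decoration. Define
$$f=\log\Lambda-\sum_{v\text{ child of the root in }F}\log\Lambda_v,\qquad D=\mathbb E_{P_2}f.\tag{5}$$
By telescoping, $\log\Lambda=\sum_{v\in F}f_v$.

**Lemma 2.** *We have $f\ge-Z$, where $Z=C(\xi+X)$, and $\mathbb E_{P_2}|f|<\infty$.*

The proof is in Appendix A.2.

**Lemma 3.** *Let $\phi$ be a bounded function vanishing on $\{|F|>R\}$, plus a constant multiple of $Z$. For every $\eta>0$,*
$$P_2\Big(|F|\le k,\ \Big|\sum_{v\in F}\phi_v-|F|\,\mathbb E\phi\Big|>\eta k\Big)\le Ce^{-ck}.$$

*Proof.* In depth-first order, the child counts and decorations of $F$ form an initial segment of an i.i.d. sequence. The bounded part of $\phi_v$ is a function of $R$ consecutive terms, so Hoeffding's inequality applies in each residue class modulo $R$. The variables $Z_v$ are i.i.d. with an exponential moment, so Chernoff's bound applies to them. Take a union bound over the length of the segment. ∎

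**Proposition 1.** *For every $\eta>0$:*

*(i) $P_2\big(|F|=j,\ \log\Lambda\le(D-\eta)j\big)\le Ce^{-cj}$;*

*(ii) $P_2\big(|F|\le k,\ \log\Lambda>D|F|+\eta k\big)=o(k^{-1/2})$.*

*Proof.* Let $f^R=\min(f+Z,R)\mathbf 1_{\{|F|\le R\}}-Z$. Then $f^R\le f$, and $e_R:=\mathbb E(f-f^R)\to0$ as $R\to\infty$. Lemma 3 applied to $f^R$, with $R$ large, gives (i).

For (ii), Lemma 3 gives $\sum_vf^R_v\le D|F|+\eta k/2$ outside an event of probability $Ce^{-ck}$. The height of $F$ exceeds $M\sqrt k$ with probability $O(1/(M\sqrt k))$. Every generation of $F$ has mean size one, so the sum of $f_v-f_v^R$ over depths at most $M\sqrt k$ has mean at most $(M\sqrt k+1)e_R$. By Markov's inequality, the probability in (ii) is at most
$$Ce^{-ck}+O\big(1/M+Me_R/\eta\big)k^{-1/2}.$$
Let $k\to\infty$, then $R\to\infty$, then $M\to\infty$. ∎

*Proof of Theorem 1.* Let $I=\lambda s_0-1-\log(\lambda s_0)$, so that $P_1(|\kappa|\ge j)\le Ce^{-Ij}$. Since $|F|\le|\kappa|$,
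$$P_2(|F|\ge j,\ \Lambda\le e^y)\le Ce^{y-Ij}.$$
The event $(1-\eta)k\le|F|\le k$ has probability of order $k^{-1/2}$. By (ii), $\log\Lambda\le(\max(D,0)+\eta)k$ on most of it. Letting $k\to\infty$ and $\eta\to0$ gives $D\ge I$.

Parts (i) and (ii) now give $P_2(\log\Lambda>y)\sim P_2(|F|>y/D)\sim\sqrt{2D/(\pi y)}$. Apply (4). ∎

## 3 Truncated Likelihood Statistic for Detection

Assume (1) with $\gamma>\gamma_*$. Choose $\eta\in(0,1/4)$ such that
$$\beta\gamma\,\frac{(1-\eta)(1-2\eta)}{D+\eta}>\frac32.\tag{6}$$
Set
$$k=\Big\lfloor\frac{(1-2\eta)\log n}{D+\eta}\Big\rfloor,\qquad r=\lceil k^{2/3}\rceil,\qquad b=e^{k^{3/4}}=n^{o(1)},\qquad M=2\,\mathbb E_{P_2}X.$$

Let $A_x$ be the ball of radius $r$ at $x$ in $A$. A ball is *good* if it is a tree with at most $b$ vertices. A rooted tree $\tau$ is *admissible* if $k/2\le|\tau|\le Mk$ and its height is less than $r$. For good balls $a,a'$, define
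$$h_0(a,a')=\sum_{\tau\text{ admissible}}\frac{S_s(\tau|a)S_s(\tau|a')}{n|\tau|\,g_s(\tau)},\qquad h=h_0\mathbf 1_{\{h_0\le n^{-\eta}\}}.$$
Set $h=0$ if either ball is not good.

Let $N_a(A)$ count the vertices whose ball has isomorphism type $a$, and write $np_a$ for its mean. The test statistic is
$$Y(A,B)=\sum_{a,a'}h(a,a')\big(N_a(A)-np_a\big)\big(N_{a'}(B)-np_{a'}\big).$$
It is invariant under relabeling, so under $\mathcal P$ we may use the aligned triple. For that triple, put
$$\Sigma=\mathbb E\sum_{x,y}h(A_x,B_y)\mathbf 1_{\{A_x,\,B_y\text{ share a vertex}\}}.$$

**Proposition 2.** *We have $\Sigma\to\infty$, $\mathbb E_{\mathcal Q}Y=0$ and $\mathbb E_{\mathcal P}Y=\Sigma+o(1)$. The variance of $Y$ is $O(\Sigma)$ under both hypotheses.*

By Chebyshev's inequality, thresholding $Y$ at $\Sigma/2$ then proves the positive part of Theorem 2. The rest of this section proves the proposition.

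### 3.1 Weak dependence of balls

Take four independent aligned triples $(A^i,B^i,K^i)$, and let $\Omega$ be the union of all these graphs. A *pattern* is an event of the form $\{A^i_x=a\}$, $\{B^i_x=a\}$ or $\{a\text{ is a component of }K^i\}$, where $a$ is a labeled tree with at most $b$ vertices. We use four facts.

**(W1)** With probability $1-n^{-\omega(1)}$, every ball of radius $6r$ in $\Omega$ has at most $b$ vertices. The same holds at the root of a $\mathrm{PGW}(\lambda)$ tree. Indeed, Chernoff's bound applied layer by layer gives the size bound $C^r\log^2n$.

**(W2)** Two patterns on vertex-disjoint trees have joint probability $1+O(b^2/n)$ times the product of their probabilities. This is because at most $b^2$ pairs are constrained by both, and both require them to be absent. Given both patterns, the trees are within distance $6r$ in $\Omega$ with probability at most $b^2C^r/n=n^{-1+o(1)}$, by a union bound over connecting paths.

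**(W3)** If two trees have at most $b$ vertices and one is relabeled uniformly, they meet with probability $O(b^2/n)$.

**(W4)** Counting labelings shows that good ball types and admissible components of $K$ have their Galton–Watson probabilities up to a factor $1+o(1)$. Likewise, each pair of good types for $(A_x,B_x)$ has at least $1-o(1)$ times its $P_1^s$ probability. On good balls, $S_{\hat s}=(1+o(1))S_s$.

Let $\Delta=n\sum_{a,a'}h(a,a')p_ap_{a'}$. By (W4) and subcriticality,
$$\Delta\le2\sum_{|\tau|\ge k/2}g_s(\tau)\le n^{-c}.$$
By (W2), for all $i,j$,
$$\mathbb E\sum_{x,y}h(A^i_x,B^j_y)\mathbf 1_{\{A^i_x,\,B^j_y\text{ disjoint},\ d_\Omega(x,y)\le6r\}}\le n^{o(1)}\Delta.\tag{7}$$
For $i\ne j$, the corresponding sum over intersecting balls is $O(b^2\Delta)$ by (W3).

### 3.2 The mean

Clearly $\mathbb E_{\mathcal Q}Y=0$. Also $\mathbb E_{\mathcal P}Y=\sum_{x,y}\big(\mathbb Eh(A^1_x,B^1_y)-\mathbb Eh(A^1_x,B^2_y)\big)$. By (W2) and (W3), this equals $\Sigma+O(b^2\Delta)$.

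Keeping only the terms $x=y$ and using (2) and (W4),
$$\Sigma\ge(1-o(1))\,\frac{\mu_s(\mathcal E)}{Mk}.$$
Here $\mathcal E$ is the event that the domain of $\tilde\kappa$ is admissible, both root balls are good, and $h_0\le n^{-\eta}$.

Condition $P_2$ on $(1-\eta)k\le|F|\le k$, an event of probability $\asymp k^{-1/2}$. Each of the following then holds with probability $1-o(1)$.

- $k/2\le|\tilde\kappa|\le Mk$, by the law of large numbers for the decorations.
- The height of $\tilde\kappa$ is less than $r$, by Lemma 1(b) and $1/r=o(k^{-1/2})$.
- $\Lambda\le n^{1-2\eta}$, by Proposition 1(ii).
- Both balls are good, by (W1) and the fact that the density (4) is at most $n^2$ on $\{\Lambda\le n\}$.

Since $s\ge s_0$, we have $w_s(\kappa)\le e^{C\delta|\kappa|}w_{s_0}(\kappa)$. Hence $nh_0\le n^{o(1)}\Lambda$, and these four properties imply $\mathcal E$.

By Lemma 1(c), $\mathcal E$ therefore has $\mu_s$-conditional probability at least $1/2$ given $|F|=j$, for at least $\eta k/2$ values of $j\in[(1-\eta)k,k]$. Now (1), (3) and (6) give
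$$\Sigma\ge c\,k^{-3/2}\exp\big((\beta+o(1))\delta(1-\eta)k\big)\to\infty.$$

### 3.3 The variance under the null

Write $\mathsf K(a,d)=\mathrm{Cov}(N_a(A),N_d(A))$ for good types $a,d$. Since $0\le h\le h_0$,
$$\mathrm{Var}_{\mathcal Q}Y=\sum h(a,a')h(d,d')\mathsf K(a,d)\mathsf K(a',d')\le\sum_{\tau}\sum_{a,a'}\frac{h(a,a')V(a,\tau)V(a',\tau)}{n|\tau|g_s(\tau)},\tag{8}$$
where $\tau$ is admissible and $V(a,\tau)=\sum_d|\mathsf K(a,d)|S_s(\tau|d)$.

By (W2) and (W3), $\mathsf K(a,d)$ is the expected number of intersecting pairs of balls of types $a,d$, plus $O(b^2np_ap_d)$. Given $A$, the quantity $S_{\hat s}(\tau|A_{x'})$ is the probability that the $K$-component of $x'$ is $\tau$.

For a fixed labeled copy $T$ of $\tau$, let $m_\tau(a)$ be the expected number of balls of type $a$ that meet $T$, given that $T$ is a component of $K$. Components that are close to a ball without meeting it are controlled by (W2). Therefore
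$$V(a,\tau)\le ng_s(\tau)\big(2m_\tau(a)+n^{o(1)}p_a\big).$$

Summing over rooted $\tau$ with weights $ng_s(\tau)/|\tau|$ is at most $1+o(1)$ times the expected sum over those components of $K$ that have an admissible rooting. A good ball meets at most $b$ components, so
$$\sum_\tau\frac{ng_s(\tau)}{|\tau|}m_\tau(a)\le2bnp_a.$$
It follows that the terms of (8) containing $p_a$ or $p_{a'}$ total at most $n^{o(1)}\Delta$. The remaining term is at most a constant times
$$\sum_T\mathbb P(\mathcal C_T)\sum_{a,a'}h(a,a')\,\mathbb P(A_x=a\mid\mathcal C_T)\,\mathbb P(B_y=a'\mid\mathcal C_T).\tag{9}$$
Here $\mathcal C_T$ is the event that $T$ is a component of $K$, and $a,a'$ now range over labeled good balls meeting $T$, with roots $x,y$.

Relabeling $a'$ outside $T$ shows that, at the cost of a factor $1+o(1)$, we may keep only the terms in which $a$ and $a'$ are disjoint outside $T$. Given $\mathcal C_T$, the graphs $A$ and $B$ are independent on pairs touching $T$. So, as in (W2), the product of conditional probabilities in (9) is $1+o(1)$ times the joint conditional probability.

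Thus (9) is at most $(1+o(1))\,\mathbb E\sum_{x,y}h(A_x,B_y)n_{xy}$. Here $n_{xy}$ counts the components of diameter less than $2r$ that meet both balls and contain all their common vertices. If the balls intersect, then $n_{xy}\le1$. Otherwise $n_{xy}\le b\,\mathbf 1_{\{d_\Omega(x,y)\le4r\}}$, and (7) applies. Hence $\mathrm{Var}_{\mathcal Q}Y=O(\Sigma)$.

### 3.4 The variance under the alternative

Expanding fourth moments in cumulants gives
$$\mathrm{Var}_{\mathcal P}Y=\mathrm{Var}_{\mathcal Q}Y+\mathbb E\big[Y(A^1,B^2)Y(A^2,B^1)\big]+\mathcal R,$$
where
$$\mathcal R=\sum h(a,a')h(d,d')\,\mathrm{cum}\big(N_a(A),N_{a'}(B),N_d(A),N_{d'}(B)\big).$$
The middle term is at most $\mathrm{Var}_{\mathcal Q}Y$ by Cauchy–Schwarz.

For four independent copies of a random vector and $\mathrm i=\sqrt{-1}$, Good's identity reads
$$\mathrm{cum}(Z_1,\dots,Z_4)=\frac14\,\mathbb E\prod_{l=1}^4\sum_{j=1}^4\mathrm i^{\,j}Z_l^{(j)}.$$
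It holds because the four sums have vanishing joint cumulants of orders one to three. Therefore
$$\mathcal R=\frac14\sum_{x_1,\dots,x_4}\mathbb E\sum_{j_1,\dots,j_4}\mathrm i^{\,j_1+\dots+j_4}\,h(A^{j_1}_{x_1},B^{j_2}_{x_2})\,h(A^{j_3}_{x_3},B^{j_4}_{x_4}).$$

Condition on $\Omega$. The states of its edges are independent, and each is invariant in law under a cyclic shift of the four copies. Suppose the radius-$r$ balls of $x_1,\dots,x_4$ in $\Omega$ split into two nonempty groups with no edge in common. Shifting the copies on one group, of $m\in\{1,2,3\}$ balls, multiplies the inner sum by $\mathrm i^m\ne1$. So its conditional mean is zero.

Otherwise all four vertices are within distance $6r$ of each other. Bound the second kernel by $n^{-\eta}$, and the number of pairs $(x_3,x_4)$ by $b^2$ using (W1). Then (7) and the sentence after it give
$$|\mathcal R|\le Cn^{-\eta}b^2(\Sigma+1)+o(1)=o(\Sigma).$$
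This proves Proposition 2. ∎

**Remark 1 (Computation).** A randomized version of the test uses polynomially many arithmetic operations. There are $n^{O(1)}$ rooted trees of size at most $Mk$, and all the values $S_s(\tau|a)$ can be computed by merging children one at a time. For simulated independent $A',B'\sim\mathcal G(n,q)$, the centering cancels in $Y(A,B)-Y(A,B')-Y(A',B)+Y(A',B')$. The threshold can be taken as half the value of this expression on a simulated correlated pair.

## 4 Conditional Second Moment Method

Assume (1) with $0<\gamma<\gamma_*$. Write $L=d\mathcal P/d\mathcal Q$ and $g=g_{s_0}$.

### 4.1 Two replicas and edge orbits

Let $\mathbb M$ be the law of $(A,B,J,J')$, where $(A,B)$ is aligned and $J,J'$ are conditionally independent $\hat s$-percolations of $A,B$. It is a product measure over pairs of vertices. By Bayes' rule,
$$L(A,B)=\sum_{\sigma,J}\frac{\mathbb M(J|A)\,\mathbb M(J'=\sigma J\,|B)}{n!\,\mathbb M(J)},$$
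where $\sigma$ ranges over permutations of $[n]$. On *configurations* $(A,B,J,\sigma)$, with $J'=\sigma J$, define
$$\mathfrak m=\frac{\mathbb M(A,B,J,\sigma J)}{n!\,\mathbb M(J)},\qquad\nu=\frac{\mathfrak m}{L}.\tag{10}$$

Then $\nu$ is a probability measure: it draws an aligned pair and then a posterior sample $(\sigma,J)$ of $(\pi,K)$. Since the posterior is equivariant under relabeling, $(A,\sigma^{-1}B,J)$ is distributed under $\nu$ as the aligned triple.

It suffices to find an event $\mathcal E$ with
$$\nu(\mathcal E)\ge c\qquad\text{and}\qquad\mathfrak m(\mathcal E)\le C.\tag{11}$$
Indeed, Markov's inequality then gives $\mathcal P(L\le2C/c)\ge c/2$, and $1-\mathrm{TV}=\mathbb E_{\mathcal P}\min(1,1/L)$.

Let $H$ be the largest $\sigma$-invariant subgraph of $J$. The following bound adapts those in [WXY23, Fen25].

**Lemma 4.** *For each $\sigma$ and each $\sigma$-invariant graph $H_0$, we have $\mathfrak m(\sigma,\,H=H_0)\le s^{2e(H_0)}/n!$.*

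*Proof.* Let $\Pi(i,j)=\mathbb M(J'_e=j\mid J_e=i)$. Summing (10) over $A,B$ gives $\frac1{n!}\prod_e\Pi(J_e,J_{\sigma^{-1}e})$, which factors over the edge orbits of $\sigma$. We have $\Pi(1,1)=s\hat s\le s^2$, and the second eigenvalue $\Pi(1,1)-\Pi(0,1)$ lies in $[0,s\hat s]$. An orbit of length $\ell$ contained in $J$ has weight $(s\hat s)^\ell$. Its other states have total weight $\operatorname{tr}\Pi^\ell-(s\hat s)^\ell\le1$. ∎

A *fixed component* is a component of the subgraph of $J$ induced on the fixed points of $\sigma$. When $J$ is a forest, these are exactly the nonempty fixed subtrees of the $\sigma$-invariant components of $H$.

### 4.2 The conditioning event

We choose constants in four steps.

**Step 1.** Choose $D'\in(0,D)$ and $\eta>0$ with $\beta\gamma(1+\eta)/D'<3/2$, and put $j_0=(1+\eta)(\log n)/D'$. By (1), $(e\zeta(s^2))^j\le j_0^{aj/j_0}$ for some constant $a<3/2$. Also $j_0^{j/j_0}\le\max(j,3)$ for $j\le j_0$. Hence
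$$\sum_{j\le j_0}j^{-5/2}\big(e\zeta(s^2)\big)^j=O(1).\tag{12}$$

**Step 2.** By Proposition 1(i), there is $\theta\in(0,1]$ with
$$M_0:=\int(\Lambda\vee1)^{-\theta}e^{\theta D'|F|}\,d\mu_{s_0}<\infty.$$
Put $M_1=2M_0+9$ and $\theta'=\theta D'\eta/(4(1+\eta))$. Choose $\varepsilon_0>0$ with $120M_1e^{-\theta'/\varepsilon_0}\le1/2$.

**Step 3.** Choose $R$ with $\mathbb E_{P_2}[\xi\mathbf 1_{\{|F|\le R\}}]>1-\varepsilon_0$. The *trunk* of a rooted tree consists of the root and the children of all vertices whose subtree has more than $R$ vertices. Deleting the edges of the trunk leaves pieces of size at most $R$, each containing one trunk vertex.

Call a tree $F$ *bushy* if, for some root, its trunk has at most $\varepsilon_0|F|$ vertices. The size of the trunk is $|F|-\sum_v(\xi\mathbf 1_{\{|F|\le R\}})_v$. So by Lemma 3, at most a fraction $Ce^{-cj}$ of labeled trees of size $j$ are not bushy. Call a fixed component *heavy* if it is bushy and has more than $j_0$ vertices.

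**Step 4.** From now on balls have radius $R_1$, and a ball is *small* if it is a tree with at most $R_2$ vertices. For two rooted trees, let
$$W_0=1\vee\sum_{|\kappa|\le R_1}w_{s_0}(\kappa),$$
which depends only on their balls. Take $R_1$ and then $R_2$ large enough that the following two conditions hold. First, by dominated convergence,
$$\int_{|F|\le R}W_0^{-\theta}e^{\theta D'|F|}\,d\mu_{s_0}\le M_0+1.\tag{13}$$
Second, with $P_1$-probability at least $1-e^{-D'R}/2$, both balls are small and $|\kappa|\le R_1$.

We now define two local weights. Consider a triple $(A,B,K)$ and a vertex set $U$. Call $u\in U$ *regular* if its balls in $A$ and $B$ are small and contain no other vertex of $U$, and its $K$-component has at most $R_1$ vertices. Let $W(u)$ be the value of $W_0$ on these balls if $u$ is regular, and $e^{D'R}$ otherwise. When $U$ is a subforest of $K$, we evaluate $W$ after deleting its edges from all three graphs.

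Next consider a quadruple $(A,B,J,J')$, and let $\tau(u)$ be the $J$-component of $u$, rooted at $u$. If both balls at $u$ are small and $|\tau(u)|\le R_1$, put
$$G(u)=\sum_\iota\frac{W_0^{-\theta}e^{\theta D'|F_\iota|}\mathbf 1_{\{|F_\iota|\le R\}}}{\mathrm{aut}(\tau(u))\,g(\tau(u))}.$$
Here $\iota$ ranges over the isomorphisms from $\tau(u)$ onto the $J'$-component of $u$ that fix $u$, and $F_\iota$ is the component of $u$ among the fixed points of $\iota$. Otherwise put $G(u)=0$. Let $N_\tau$ count the vertices with $\tau(u)\cong\tau$.

The function $G$ is bounded. Changing the state of one pair changes $G(u)$ only if, before or after the change, $u$ is joined to that pair by a path of length less than $R_1$ with degrees at most $R_2$. So $\sum_uG(u)$ changes by $O(1)$.

Let $\mathcal E$ be the event that all of the following hold.

**(E1)** $J$ is a forest. At most $n/\log^2n$ vertices lie in its components of size greater than $j_0$. Also $N_\tau\ge\frac34ng(\tau)$ whenever $|\tau|\le R_1$.

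**(E2)** In the triple $(A,\sigma^{-1}B,J)$, every subforest $U\subset J$ with $m$ components and $|U|\le n/\log^2n$ satisfies
$$\prod_{u\in U}W(u)\le(n\log n)^m30^{|U|}.$$

**(E3)** $\sum_uG(u)\le(M_0+2)n$.

**Lemma 5.** *We have $\nu(\mathcal E)\ge c$.*

*Proof.* Under $\nu$, the graph $J$ is a subcritical Erdős–Rényi graph. So it is a forest with probability bounded away from zero, and the rest of (E1) holds with high probability.

*Condition (E2).* Work with the aligned triple. Fix a forest $U$, condition on $U\subset K$, and delete its edges. Explore the balls in $A\cup B$ of the vertices of $U$ in turn, one pair at a time. An exploration *fails*, and stops, when it finds $\log n$ vertices, or an edge to $U$ or to a vertex already found. A vertex of $U$ reached in this way is skipped later.

Only $o(n)$ vertices are ever found. So, uniformly over the past, each exploration fails with probability $o(1)$, and the law of its outcome is within $o(1)$ of the tree law. In the tree model, $\mathbb EW\le1+1/\alpha+1/2<4.5$ by (4). Charge each failure the square of the maximum of $W$, which also pays for the vertex it may cause to be skipped. This gives $\mathbb E\prod_uW(u)\le5^{|U|}$.

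The expected number of subtrees of $K$ with $v$ vertices is at most $ne^v$, and these bounds multiply over components. By Markov's inequality, (E2) fails with probability at most
$$\sum_{m\ge1}\Big(\frac1{\log n}\sum_{v\ge1}(5e/30)^v\Big)^m=o(1).$$

*Condition (E3).* Under $\mathbb M$, the balls at $u$ converge to $(t,t',\kappa)\sim P_1$ with independent $s_0$-percolations. A matching $\tilde\kappa$ occurs as an isomorphism $\iota$ with probability $s_0^{2(|\tilde\kappa|-1)}(1-s_0)^{\partial\tilde\kappa}$. Dividing by $\mathrm{aut}\cdot g$ gives $w_{s_0}(\tilde\kappa)$, and $F_\iota$ is the agreement tree. So $\mathbb E_{\mathbb M}G(u)\le M_0+1+o(1)$ by (13).

The martingale that exposes one pair at a time has bounded increments and total conditional variance $O(n)$. By Freedman's inequality [Fre75], (E3) fails under $\mathbb M$ with probability at most $e^{-cn}$.

To pass to $\nu$, sum (10) over $\sigma$:
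$$\nu(A,B,J,J')=\frac{\mathbb M(A,B,J,J')\,\mathbf 1_{\{J\cong J'\}}}{L(A,B)\,\mathbb M([J])},$$
where $[J]$ is the isomorphism class of $J$. We have $\nu(L\le1/n)\le1/n$. For each $\varepsilon>0$, with high probability all but $\varepsilon n$ vertices of $J$ lie in components of bounded size. There are at most $n^{O(1)}4^{\varepsilon n}$ unlabeled forests of this kind. Hence, outside an event of probability $o(1)$, $\mathbb M([J])\ge e^{-2\varepsilon n}$ whenever $J$ is a forest. Taking $2\varepsilon<c$ completes the proof. ∎

### 4.3 Forests with prescribed fixed points

For a vertex set $U$, let $\mathcal A_U$ be the set of configurations such that:

- $J$ is a forest with no heavy fixed component;
- the vertices $u\in U$ are fixed and lie in distinct fixed components $F_u$, each of size at most $R$;
- $\sum_uG(u)\le(M_0+3)n$, and $N_\tau\ge\frac34ng(\tau)$ for $|\tau|\le R_1$.

**Lemma 6.** *We have $\mathfrak m(\mathcal A_U)\le C\,3^{|U|}/(n)_{|U|}$.*

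*Proof.* Put $x=s^2$. Suppose $H$ has $v$ non-isolated vertices outside $U$. There are $(n-|U|)!/v!$ ways to choose them and to define $\sigma$ on the remaining vertices outside $U$. By Lemma 4, $(n)_{|U|}\mathfrak m(\mathcal A_U)$ is at most the exponential generating function of the allowed pairs (forest, automorphism), with weight $x$ per edge.

The branches moved by $\sigma$ at one fixed vertex have generating function $\exp\big(\sum_{i\ge2}\mathsf T(x^i)/i\big)=\zeta(x)/x$. So a tree with fixed subtree $F$ contributes $x^{-1}\zeta(x)^{|F|}/\mathrm{aut}(F)$. Each vertex of $U$ therefore contributes the factor
$$x^{-1}\sum_{j\le R}\frac{j^{j-1}}{j!}\zeta(x)^j\le\frac1\alpha+o(1)<3.$$

The other components contribute the exponential of a sum over their $\sigma$-orbits, which are of four kinds.

- Orbits of $i\ge2$ trees contribute at most $\sum_{i\ge2}\big(\mathsf T(x^i)/x^i-1\big)/i=O(1)$.
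- Invariant trees with no fixed vertex have their two halves swapped. They contribute $\mathsf T(x^2)/(2x)=O(1)$.
- Trees with a fixed subtree of size at most $j_0$ contribute $O(1)$, by Cayley's formula and (12).
- Trees whose fixed subtree is not bushy contribute at most $\sum_jCe^{-cj}(e\zeta(x))^j=O(1)$. ∎

On $\mathcal A_U$, put $\psi(u)=W(u)^{-\theta}e^{\theta D'|F_u|}$, with $W$ evaluated in $(A,\sigma^{-1}B,J)$. In the next lemma it is essential that $M_1$ does not depend on $R$.

**Lemma 7.** *If $|U|\le n/\log^2n$, then*
$$\int_{\mathcal A_U}\prod_{u\in U}\psi(u)\,d\mathfrak m\le\frac{CM_1^{|U|}}{(n)_{|U|}}.$$

*Proof.* Fix the partition of $U$ into regular vertices $U_0$ and irregular vertices $U_1$. On $U_1$ we have $\psi\le1$.

Let $\mathfrak G$ be the group of automorphisms of $J$ supported on its components of size at most $R_1$ that avoid $U_1$. For $\varphi\in\mathfrak G$, the map $\sigma\mapsto\sigma\varphi$ preserves $J'$ and the mass $\mathfrak m$. It also preserves $\mathcal A_{U_1}\supset\mathcal A_U$, because it alters only fixed components of size at most $R_1<j_0$ that avoid $U_1$.

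Consider a coset $\sigma\mathfrak G$ containing a configuration of $\mathcal A_U$ with this partition. The components $\tau(u)$, $u\in U_0$, are distinct, have size at most $R_1$, and avoid $U_1$. By the orbit–stabilizer theorem, the fraction of the coset with prescribed restrictions $\iota_u$ to these components is at most
$$\prod_{u\in U_0}\frac1{\mathrm{aut}(\tau(u))\,(N_{\tau(u)}-R_1|U|)}\le\prod_{u\in U_0}\frac2{n\,\mathrm{aut}(\tau(u))\,g(\tau(u))}.$$
At a fixed vertex, the balls in $B$ and in $\sigma^{-1}B$ are isomorphic. Summing over the $\iota_u$, the contribution of the partition is therefore at most
$$(2/n)^{|U_0|}\int_{\mathcal A_{U_1}}\prod_{u\in U_0}G(u)\,d\mathfrak m.$$

Both $\mathfrak m$ and $\mathcal A_{U_1}$ are invariant under relabelings that fix $U_1$ pointwise. So the product may be replaced by its average over tuples of distinct vertices outside $U_1$. This average is at most $((M_0+3)n)^{|U_0|}/(n-|U_1|)_{|U_0|}$. By Lemma 6, the contribution is at most
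$$C\,(2M_0+6)^{|U_0|}\,3^{|U_1|}/(n)_{|U|}.$$
Summing over partitions gives the claim. ∎

### 4.4 Proof of Theorem 2: negative part

Take a configuration in $\mathcal E$ with $m$ heavy fixed components, of total size $j\ge mj_0$. Root each so that it witnesses bushiness, and let $U$ be the union of the trunks. Then $|U|\le\varepsilon_0j$, and $|U|\le n/\log^2n$ by (E1).

Delete the edges of $U$ from $A,B,J,J'$. For given $U$ this map is injective. By (10), the ratio of the old mass to the new mass is $s^2+o(1)<1$ per deleted edge. The deletion changes $\sum_uG(u)$ by $o(n)$, and it does not decrease $N_\tau$ for $|\tau|\le R_1$. So the new configuration lies in $\mathcal A_U$, and $\sum_{u\in U}|F_u|=j$.

By (E2) and the choice of $j_0$ and $\theta'$,
$$\prod_{u\in U}\psi(u)\ge e^{\theta D'j}(n\log n)^{-\theta m}30^{-|U|}\ge e^{2\theta'j}30^{-|U|}\ge e^{\theta'mj_0}\big(e^{\theta'/\varepsilon_0}/30\big)^{|U|}.$$
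Apply Lemma 7 and sum over $U$. An unlabeled forest with $v$ vertices has at most $(n)_v$ labeled copies, and there are at most $4^v$ unlabeled trees of size $v$. Hence
$$\mathfrak m(\mathcal E)\le C\sum_{m\ge0}\Big(e^{-\theta'j_0}\sum_{v\ge1}\big(120M_1e^{-\theta'/\varepsilon_0}\big)^v\Big)^m=O(1).$$
Together with Lemma 5, this proves (11). ∎

## 5 Conclusion and Open Questions

For each fixed average degree below $\alpha^{-1/2}$, we have determined the strong detection threshold to second order. It lies above Otter's constant by an amount of order $\log\log n/\log n$. Three questions remain.

1. What is the limiting error inside the $o(\log\log n/\log n)$ window? This appears to require a quantitative form of Proposition 1.
2. Does Theorem 2 extend to the endpoint $\lambda=\alpha^{-1/2}$? Both halves of our proof use that the common graph is subcritical.
3. Does $D(\lambda)$ have a simpler expression than (5)?

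## Appendix A Supplementary Proofs for Section 2

### A.1 Proof of Lemma 1

Fix a rooted tree $F$ of size $j$. By the Mecke formula, summing over rooted embeddings of $F$ in a $\mathrm{PGW}(\lambda)$ tree gives a factor $\lambda^{j-1}$ and leaves independent $\mathrm{PGW}(\lambda)$ trees at its vertices. Each of $w_s(\kappa)$ and $w_s(\tilde\kappa)$ equals $(s/\lambda)^{j-1}$ times a product over the decorations. Hence $F$ has weight $s^{2(j-1)}/\mathrm{aut}(F)$, and each vertex independently carries the measure $\mu_s$ restricted to $\{|F|=1\}$. For (a), it remains to show that this restriction has mass $\zeta(s^2)/s^2$.

A *shape* $\Gamma$ is a path $\mathsf P_\ell$ with $\ell\ge0$ edges or a cycle $\mathsf C_\ell$ with $\ell\ge2$ even. Place independent $\mathrm{PGW}(\lambda)$ trees at its vertices. Give each edge $e$ a matching $\kappa_e$ of the trees at its ends, with weight $\prod_ew_s(\kappa_e)$. Call this measure $\mu_\Gamma$ and its mass $z_\Gamma$. Then $\mu_s=\mu_{\mathsf C_2}$. For a path, $\mu_\Gamma$ is a stationary Markov chain whose consecutive pairs have law $P_1^s$, so $z_\Gamma=1$.

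Join two children of roots when they are matched. The resulting components are paths and, if $\Gamma=\mathsf C_\ell$, cycles $\mathsf C_{m\ell}$ winding $m$ times around $\Gamma$. Call them the *offspring* of $\Gamma$. By the exponential formula they form a Poisson process, up to normalization, with the following intensities.

- A path with $k$ edges, in a given position along $\Gamma$, has intensity $\lambda s^k(1-s)^i\mu_{\mathsf P_k}$. Here $i\le2$ is the number of its ends at which $\Gamma$ continues.
- A cycle $\mathsf C_{m\ell}$ has intensity $s^{m\ell}\mu_{\mathsf C_{m\ell}}/m$.

For $\mathsf C_\ell$, each path has $\ell$ positions and $i=2$. So the paths have total intensity $\ell\lambda(1-s)$, which cancels the factor $e^{\lambda s\ell-\lambda\ell}$ coming from the roots. Therefore
$$z_{\mathsf C_\ell}=\exp\Big(\sum_{m\ge1}s^{m\ell}z_{\mathsf C_{m\ell}}/m\Big).$$
Matchings are finite, so these masses form the minimal solution, obtained by iteration from zero. This iteration is Pólya's recursion for rooted trees of bounded height. Hence $s^\ell z_{\mathsf C_\ell}=\mathsf T(s^\ell)$.

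The children of the root in $F$ are exactly the offspring of shape $\mathsf C_2$. Excluding them leaves mass $\exp\big(\sum_{m\ge2}\mathsf T(s^{2m})/m\big)=\zeta(s^2)/s^2$. This proves (a).

For (b), view a decoration as a multitype branching process of shapes, in which $\mathsf P_0$ has no offspring. Give a shape with $\ell$ edges cost $\ell+2$. Then $X$ is at most the total cost. Let $\mathsf M$ be the mean offspring matrix. For a parent with $\ell\ge1$ edges:

- the mean number of offspring with $k$ edges is at most $C\ell s_0^k$;
- if the parent is a path, its offspring have $\lambda s_0\ell$ edges in total on average;
- if the parent is a cycle with $\ell\ge4$, its cyclic offspring have $\ell\sum_m\mathsf T(s_0^{m\ell})\le\ell\alpha/(1-\alpha^2)<\ell/2$ edges on average, since $\mathsf T(x)\le x/\alpha$ for $x\le\alpha$.

Set $V(\mathsf P_0)=4$, $V(\mathsf P_\ell)=C_1\ell$ and $V(\mathsf C_\ell)=C_2\ell$. Since $\lambda s_0<1$, taking $C_1$ and then $C_2$ large gives $V\ge2\,\mathrm{cost}+\mathsf MV$ on all shapes except $\mathsf C_2$.

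By the first estimate, $\mathsf M(e^{\theta V}-1)\le\theta\mathsf MV+C\theta^2\ell$ for small $\theta$. Hence $\theta\,\mathrm{cost}+\mathsf M(e^{\theta V}-1)\le\theta V$. Induction on generations bounds the exponential moment of the total cost, started from $\Gamma\ne\mathsf C_2$, by $e^{\theta V(\Gamma)}$. The root of a decoration has no offspring $\mathsf C_2$, so one more application of the first estimate proves (b).

For (c), the density of the normalized decoration law at $s$ with respect to that at $s_0$ is $e^{O(|s-s_0|X)}$. By (b), their $\chi^2$-divergence is $O((s-s_0)^2)$. Given its size, $F$ has the same law under both measures. The claim follows by tensorization. ∎

### A.2 Proof of Lemma 2

In (2), keep only the matchings whose first generation consists exactly of the $\xi$ agreeing pairs. This gives
$$\Lambda\ge(s_0/\lambda)^\xi(1-s_0)^{2X}\prod_v\Lambda_v,$$
which is the lower bound.

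For integrability, define the *germ* to be the set of agreeing pairs of children together with the restriction $\kappa^\circ$ of $\kappa$ to the root decoration. Its size is $x=\xi+|\kappa^\circ|+\partial\kappa^\circ\le\xi+X$. Given $(t,t')$, the germ determines $f$.

There are at most $9^xx!$ germs of size $x$. Indeed, exploring each tree examines at most $x$ edges, each of which is agreeing, in $\kappa^\circ$, or unmatched, and then a bijection is chosen.

Under $P_2$, given $(t,t')$, the matching $\kappa$ has law $w_{s_0}/\Lambda$. So it is compatible with a given germ with probability $(s_0/\lambda)^\xi w_{s_0}(\kappa^\circ)e^{-f}\le e^{Cx-f}$. Therefore
$$P_2(f>y)\le P_2(\xi+X>\sqrt y)+\sum_{x\le\sqrt y}9^xx!\,e^{Cx-y}.$$
This is integrable in $y$ by Lemma 1(b). ∎
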